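# Comparing the fit of graphical and recursive models with the same zero-pattern

Claude

*Autonomous unpublished manuscript*

## Summary

A set of restricted pairs among $t$ numbered variables defines both a graphical and a recursive model for a contingency table. The two agree only if the set is reducible. For an arbitrary set we compare the gains in maximized log likelihood which they achieve over mutual independence. We show that, in every observed table, the gain of the graphical model is at most a constant times that of the recursive model. The constant depends neither on the counts nor on the numbers of levels. Unless the set is reducible, no such inequality holds in the other direction. The best constant, over all numbers of levels, is found for forests, chordless cycles and completely layered systems, and its largest value for $t$ variables is shown to lie between $2^{t-4}/t$ and $2^{t-2}$. If the graphical model fits exactly and the numbering may be chosen, the constant can be replaced by the fractional chromatic number of the graph. This bound is best possible for each integer value of that number.

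*Some key words:* Chordless cycle; Deviance; Entropy; Fractional chromatic number; Graphical model; Likelihood ratio statistic; Minimum cut; Orthogonal representation; Recursive model; Reducible zero-pattern.

## 1. Introduction

Wermuth & Lauritzen (1983) read one list $I$ of variable pairs in two ways. As a list of zero partial associations it gives a graphical model in the sense of Darroch, Lauritzen & Speed (1980), which in general must be fitted iteratively. As a list of zero partial dependencies it gives a recursive model, which is fitted in closed form. They proved that the two models coincide exactly when $I$ is reducible. Frydenberg (1990) and Andersson, Madigan & Perlman (1997) extended such criteria to chain graphs.

These criteria do not say what happens when the models differ. Suppose that a graphical model accounts for much of the dependence in a table, and that its lines are turned into arrows. How much of the dependence is still accounted for? Could it be almost none?

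We measure the dependence accounted for by a model as its gain in maximized log likelihood over mutual independence, following Chow & Liu (1968) and Srebro (2001). Several related comparisons have been made. Dasgupta (1999) bounded the loss from using a tree instead of a directed tree with colliding arrows. Evans (2020) studied the order of contact of different models near a common distribution. Kenig & Suciu (2022) asked when an implication between independence statements can be strengthened to an inequality. Our setting differs in that neither model need imply the other and the table need not be close to either. Moreover, one of the two likelihoods has in general no explicit form.

The closest result known to us is in extremal graph theory. For a bipartite graph and one special kind of table, our inequality yields the exponent in the approximate version of Sidorenko's conjecture proved by Conlon, Fox & Sudakov (2010); see Szegedy (2014) for the entropy form of such statements. Our proof uses their idea of discarding configurations with few extensions. It combines this with random lists, as in the covering argument of El Gamal & van der Meulen (1981), and with minimum cuts in the graph.

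We first discuss three variables, where everything is explicit. Secondly, we bound the gain of any graphical model, for any table, in terms of the dependencies of the single responses in the recursive model. Thirdly, we construct tables which show how large the resulting constant must be. Fourthly, we ask how much is won by choosing the numbering. Finally, we illustrate the bound on a set of data. The two longer proofs are in the Appendix.

## 2. The three dimensional table

### 2·1. Notation

Let $f$ be a table of relative frequencies based on $n$ observations; empty cells are allowed. For a set $T$ of variables, let $H(T)$ be the entropy of the marginal table of $f$ on $T$, with natural logarithms. For disjoint sets put

$$J(T;U)=H(T)+H(U)-H(T\cup U).$$

Then $2nJ(T;U)$ is the likelihood ratio statistic for independence of $T$ and $U$. It cannot decrease when $U$ is enlarged.

### 2·2. The nonreducible pattern

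For three variables the only nonreducible set is $I=\{(2,3)\}$. Its graphical model is $2\perp\!\!\!\perp3\mid1$ and its recursive model is $2\perp\!\!\!\perp3$. Their gains in log likelihood per observation over mutual independence are, respectively,

$$g^A=J(1;2)+J(1;3),\qquad g^D=J(1;\{2,3\}).$$

Hence $g^A\le 2g^D$ in every table. Two binary tables show that no more can be said.

(a) Let the three variables be identical, with two equally frequent levels. Then $g^A=2\log2$ and $g^D=\log2$.

(b) Let variables 2 and 3 be independent and uniform, and let variable 1 be their sum modulo 2. Then $g^A=0$ and $g^D=\log2$.

Thus the recursive model keeps at least half of what the graphical model gains, while the graphical model may keep nothing of what the recursive model gains. The argument relies on a formula for $g^A$, and no such formula is available once the graph has a chordless cycle.

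## 3. The $t$-dimensional table

### 3·1. Notation

Let $V=\{1,\ldots,t\}$ and $I\subseteq\{(i,j)\mid 1\le i<j\le t\}$. The undirected graph of $I$ has a line for each pair not in $I$. A set of points is complete if all its pairs are joined. In the directed graph each line becomes an arrow pointing at the lower number. Put

$$A_i=\{j>i\mid (i,j)\notin I\},\qquad B_i=\{j>i\mid (i,j)\in I\}.$$

The set $I$ is reducible if and only if every $A_i$ is complete.

The graphical model consists of the positive probability tables $p$ which are products of functions of complete sets. The recursive model consists of the positive tables with $p=\prod_i p(i\mid A_i)$. A group of unrestricted background variables is covered by giving its members the highest numbers, in any order.

### 3·2. Deviances and gains

The deviance of a model, divided by $2n$, is the infimum of $\sum f\log(f/p)$ over its members $p$. We denote this quantity by $d^0$ for mutual independence, by $d^A$ for the graphical model and by $d^D$ for the recursive model. Then $d^0=\sum_iH(i)-H(V)$, and the two gains are

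$$g^A=d^0-d^A=\sum_iH(i)+\sup_p\sum f\log p, \tag{3·1}$$

$$g^D=d^0-d^D=\sum_i a_i,\qquad a_i=J(i;A_i). \tag{3·2}$$

The supremum in (3·1) is over the graphical model.

Let $\kappa(I)$ be the least number $\kappa\ge1$, possibly infinite, such that

$$g^A\le\kappa\, g^D$$

for all tables with any numbers of levels. It makes no difference whether $f$ is restricted to rational values, since $g^D$ is continuous in $f$ and $g^A$ is lower semicontinuous by (3·1).

### 3·3. Separating sets

We call $S\subseteq\{1,\ldots,i-1\}$ a *separating set* for $i$ if every path from $i$ to $B_i$ in the undirected graph meets $S\cup A_i$. The neighbours of $i$ with lower numbers always form such a set. Define successively, for $i=1,\ldots,t$,

$$\rho_i=a_i+\min_S\sum_{h\in S}\rho_h, \tag{3·3}$$

where $S$ ranges over the separating sets for $i$. Each step is a minimum cut problem in which point $h$ has capacity $\rho_h$. The data enter only through the marginal tables of the sets $\{i\}\cup A_i$.

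## 4. The inequality between the two gains

Our main result is the following.

**Proposition 1.** *For every set $I$ and every table,*

$$g^A\le\rho_1+\ldots+\rho_t. \tag{4·1}$$

*In particular, $\kappa(I)\le2^{t-2}$ for $t\ge2$.*

The second statement follows from the first. The partial sums $R_i=\rho_1+\ldots+\rho_i$ satisfy $R_1=a_1$ and $R_i\le2R_{i-1}+a_i$, and $\rho_t=0$.

The form of (3·3) is easy to understand when $f$ itself lies in the graphical model. Put $J_i=J(i;\{i+1,\ldots,t\})$. For a separating set $S$ we then have $i\perp\!\!\!\perp B_i\mid A_i\cup S$, and the chain rule gives

$$J_i\le J(i;A_i\cup S)\le a_i+\sum_{h\in S}J_h.$$

Hence $J_i\le\rho_i$ by induction, and $g^A=d^0=\sum J_i$.

For a general table one cannot simply apply this argument to the fitted table, because fitting may increase the $a_i$. This happens in §2 when variables 2 and 3 are one and the same noisy reading of variable 1: the fitted table treats them as two conditionally independent readings.

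The proof in the Appendix therefore takes a different route. It also allows several variables to be handled jointly, which we need in §5. Let $T_1,\ldots,T_m$ be any ordered partition of $V$ into complete sets, called blocks. Let $A(k)$ consist of the variables in later blocks which have a neighbour in $T_k$, and let $B(k)$ consist of the other variables in later blocks. A collection of earlier blocks is separating for $T_k$ if its union, together with $A(k)$, meets every path from $T_k$ to $B(k)$. Put

$$a(k)=\sum_{i\in T_k}H(i)+H\{A(k)\}-H\{T_k\cup A(k)\},\qquad
\rho(k)=a(k)+\min_S\sum_{h\in S}\rho(h),$$

where $S$ ranges over the index sets of separating collections.

**Proposition 2.** *For every ordered partition into complete sets and every table, $g^A\le\rho(1)+\ldots+\rho(m)$.*

Proposition 1 is the case $T_i=\{i\}$. The position of the reducible sets can now be described as follows.

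**Proposition 3.** *For a set $I$ the following statements are equivalent:*

(i) *$I$ is reducible;*

(ii) *$g^A=g^D$ for all tables;*

(iii) *$\kappa(I)<2$;*

(iv) *there is a finite $c$ such that $g^D\le c\,g^A$ for all tables.*

Statement (i) implies (ii) by Proposition 5 of Wermuth & Lauritzen (1983), and (ii) implies (iii) and (iv). If $I$ is not reducible, some $A_h$ contains a pair $(u,v)\in I$. Give the variables $h,u,v$ one of the two tables of §2·2, and make all other variables independent of these and of each other. In both cases $g^D=\log2$. With table (a), the lines $(h,u)$ and $(h,v)$ alone gain $2\log2$, so that (iii) fails. With table (b), the variables of each complete set are mutually independent, so that $g^A=0$ and (iv) fails.

A simple form of (4·1) results from using the lower neighbours of each point as its separating set. It shows that $\kappa(I)$ is at most the largest number of directed paths ending at one point, the path of length zero included. Suppose, for example, that no point has more than $\Delta$ neighbours and that the graph can be coloured with $c$ colours. Numbering the colour classes one after another gives

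$$\kappa(I)\le1+\Delta+\ldots+\Delta^{c-1}, \tag{4·2}$$

however many variables there are.

The special case mentioned in §1 arises for a connected bipartite graph with $e$ lines, in which the $w$ points of one side are numbered first. Let all variables on that side be copies of one variable and all others be copies of a second, the two having mutual information $J$. If the last point has $\delta$ neighbours, (4·1) gives $g^A\le(e+w-\delta)J$. With the best choice of side and of last point, the coefficient is the exponent of Conlon et al. (2010).

## 5. The size of the constant

### 5·1. Tables constructed from subspaces

Lower bounds for $\kappa(I)$ come from tables which the graphical model fits exactly. For subspaces $W_1,\ldots,W_t$ of a Euclidean space, write $W_Z=\sum_{i\in Z}W_i$.

**Proposition 4.** *Suppose that $\dim W_V=N>0$, that $W_i$ is orthogonal to $W_j$ for every $(i,j)\in I$, and that each $W_i$ lies in the sum of the others. Then there is a sequence of positive tables in the graphical model, with growing numbers of levels, such that for every $i$ and every $A\subseteq V\setminus\{i\}$*

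$$J(i;A)/g^A\to\{\dim W_{V\setminus A}-\dim W_{V\setminus(A\cup\{i\})}\}/N .$$

The proof, in the Appendix, restricts a nearly singular normal density to a grid. The passage from orthogonal representations to singular matrices with a given zero-pattern is familiar from rigidity theory (Alfakih, 2017).

To apply Proposition 4, put $Z_i=\{1,\ldots,i-1\}\cup B_i$ and $e_i=\dim(W_{Z_i}+W_i)-\dim W_{Z_i}$. Then

$$\kappa(I)\ge N\Big/\sum_i e_i. \tag{5·1}$$

We shall also use the following theorem of Lovász, Saks & Schrijver (1989). If a graph with $q$ points is $k$-connected, vectors in $\mathbb R^{q-k}$ can be assigned to its points so that nonadjacent points receive orthogonal vectors and any $q-k$ of the vectors are linearly independent.

### 5·2. Exact values

Chordless cycles are the subgraphs which make a graphical model nondecomposable. We call a point of a cycle a *sink* if both its neighbours have higher numbers. We call a system *completely layered* if the variables fall into consecutive groups and $I$ consists of the pairs within groups.

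**Proposition 5.** *The best constant has the following values.*

(i) *If the graph is a forest with at least one line, then $\kappa(I)=\max_i|A_i|$.*

(ii) *If the system is completely layered, with $m\ge2$ groups of sizes $t_1,\ldots,t_m$ in this order, then $\kappa(I)=t_2t_3\cdots t_m$.*

(iii) *If the graph is a chordless cycle of $t\ge4$ points, of which $s$ are sinks and $s_0$ have two sinks as neighbours, then*

$$\kappa(I)=(t+s_0-2)/s.$$

*In each case the value is approached by tables which satisfy the graphical model exactly.*

For (i), $g^A$ is the sum of $J(i;j)$ over the lines (Chow & Liu, 1968), so that $g^A\le\sum|A_i|a_i$. For the converse choose $i$ with the largest $|A_i|$. Assign the coordinate axes of $\mathbb R^{|A_i|}$ to the points of $A_i$, the main diagonal to $i$, and the zero space to all other points. Then $e_i=1$, all other $e_j$ vanish, and (5·1) applies.

For (ii), the union of the earlier groups is a separating set for each member of group $k$, and the empty set is one for its last member. Thus the sum of the $\rho_i$ over the first $k$ groups is at most $t_k$ times the sum over the first $k-1$ groups, plus the sum of the $a_i$ in group $k$. This gives the upper bound.

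For the converse consider the functions of $(j_2,\ldots,j_m)$, where $1\le j_k\le t_k$, with the usual inner product. Let $E_k$ be the space of functions of $j_2,\ldots,j_k$ only, so that $E_1$ consists of the constants. Assign $E_1$ to variable 1 and the zero space to the rest of the first group. For $k\ge2$, assign to member $j$ of group $k$ those functions in $E_k$ which vanish unless $j_k=j$. The spaces of group $k$ are mutually orthogonal and span $E_k$. Each of them lies in the sum of $E_{k-1}$ and the other spaces of its group. Hence $e_1=1$, all other $e_i$ vanish, and $N=t_2\cdots t_m$.

For (iii), let $h_0,\ldots,h_{s-1}$ be the sinks in cyclic order, starting with one for which $a_h$ is smallest, and put $h_s=h_0$. Removing the sinks leaves nonempty paths $P_1,\ldots,P_s$, where $P_k$ runs from $h_{k-1}$ to $h_k$. We apply Proposition 2 with the following blocks. The sinks come first, one at a time. The remaining points follow in cyclic order, one at a time, except that the last two points of each path with at least two points form a single block. The paths then contribute $b=t+s_0-2s\ge2$ blocks.

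The $a(k)$ add up to $g^D$. Indeed, both sums consist of the terms $a_h$ for the sinks and one term $J(i;j)$ for each line inside a path. As separating collections we take:

- the empty one for each sink and for the last block of $P_s$;
- $\{h_0\}$ and $\{h_k\}$ for the last block of $P_k$, when $k<s$;
- $\{h_0\}$ for every other block.

Since $a_{h_0}\le g^D/s$, we obtain

$$g^A\le g^D+(b-1)a_{h_0}+\sum_{k=1}^{s-1}a_{h_k}\le2g^D+(b-2)a_{h_0}\le\frac{t+s_0-2}{s}\,g^D .$$

For the converse, replace each of the $s_0$ points lying between two sinks by two adjacent points. This gives a cycle with $q=t+s_0$ points, which is 2-connected. Take vectors in $\mathbb R^{q-2}$ as in the theorem of Lovász et al., and let $W_i$ be spanned by the one or two vectors belonging to $i$. Any $q-2$ of the vectors span the whole space, so the assumptions of Proposition 4 hold with $N=q-2$. If $i$ is not a sink, at most two vectors belong to $\{i\}\cup A_i$, and therefore $e_i=0$. For a sink $e_i\le1$. Now (5·1) completes the proof.

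Thus a cycle with one sink has constant $t-2$, whereas a cycle whose arrows alternate in direction has constant $3-4/t$.

### 5·3. The least favourable patterns

The exponential bound in Proposition 1 is correct to within a factor $4t$.

**Proposition 6.** *For $t\ge2$,*

$$2^{t-4}/t<\max_I\kappa(I)\le2^{t-2}.$$

*For $t\ge6$ there are a set $I$ and a positive table with $d^A=0$ and $g^D<16t\,2^{-t}d^0$.*

For $t\le5$ the lower bound is less than one. For $t\ge6$ put $m=\lceil\log_2(2t)\rceil$ and $q=t-1-m\ge1$. The last $m$ variables serve as background variables and are labelled by the residues modulo $m$. For $k=1,\ldots,q$, let $I$ contain the pair formed by variable $k+1$ and the background variable labelled $k$ modulo $m$. There are no other restrictions.

Take the group with generators $\sigma_1,\ldots,\sigma_m$ whose only relations are $\sigma_j^2=1$, and read subscripts modulo $m$. Define finite subsets by

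$$\Sigma_0=\{1\},\qquad\Sigma_k=\Sigma_{k-1}\cup\sigma_k\Sigma_{k-1}.$$

Let $E_k$ be the space of real functions on the group which vanish outside $\Sigma_k$. For $k\ge1$, let $E_k^+$ and $E_k^-$ be its subspaces of functions which are even and odd under left multiplication by $\sigma_k$. Put $W_1=E_0$ and $W_{k+1}=E_k^+$. To the background variable labelled $j$ assign the sum of the $E_k^-$ with $k\le q$ and $k\equiv j$.

The required orthogonality holds because even functions are orthogonal to odd ones. Every pair $\{\gamma,\sigma_k\gamma\}$ in $\Sigma_k$ meets $\Sigma_{k-1}$, and so

$$E_k=E_{k-1}+E_k^+=E_{k-1}+E_k^-.$$

The first equality shows that $W_1+\ldots+W_{k+1}=E_k$. Hence $N=|\Sigma_q|$, and $e_i=0$ for the background variables. The second equality shows that $e_{k+1}=0$. Finally $e_1=1$ and $W_1\subseteq E_1^++E_1^-$. Thus Proposition 4 applies, and $g^A/g^D\to|\Sigma_q|$ along its tables.

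It remains to count. The elements of $\Sigma_{k-1}$ are represented by the subwords of $\sigma_{k-1}\cdots\sigma_1$, and their reduced words are again such subwords. Suppose that $\gamma$ and $\sigma_k\gamma$ both lie in $\Sigma_{k-1}$. One of their reduced words begins with $\sigma_k$. This forces $k>m$ and places that element in $\Sigma_{k-m}$, which is closed under left multiplication by $\sigma_k$. Therefore

$$|\Sigma_{k-1}\cap\sigma_k\Sigma_{k-1}|\le2^{k-m},\qquad|\Sigma_k|\ge2|\Sigma_{k-1}|-2^{k-m}.$$

Since $2t\le2^m<4t$, it follows that

$$|\Sigma_q|\ge2^q(1-q2^{-m})\ge2^{q-1}>2^{t-4}/t,$$

which proves Proposition 6.

## 6. The choice of a numbering

We now fix only the undirected graph and let the numbering depend on the table. Call a set of points *stable* if no two of them are joined. The fractional chromatic number $\chi$ is the least number for which some random stable set contains every point with probability $1/\chi$. It is at most the number of colours needed to colour the graph.

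**Proposition 7.** *For every graph and every table there is a numbering such that*

$$d^D\le d^A+(1-1/\chi)\,d^0. \tag{6·1}$$

*In particular, if the graphical model fits exactly, some recursive model with the same lines has $g^D\ge g^A/\chi$.*

Let $U$ be a stable set, and number its points first, as in the coding method of Besag (1974). Every member of the graphical model has the form $p(V\setminus U)\prod_{i\in U}p(i\mid A_i)$. Maximizing over all tables of this form gives

$$g^A\le\sum_{i\in U}a_i+\sum_{i\notin U}H(i)-H(V\setminus U).$$

Consequently

$$d^D-d^A=g^A-g^D\le\sum_{i\notin U}H(i)-H(V\setminus U). \tag{6·2}$$

Now let $U$ be random as in the definition of $\chi$. Shearer's inequality (Chung et al., 1986) states that a random set containing each variable with probability $\theta$ has expected entropy at least $\theta H(V)$. Taking $\theta=1-1/\chi$ shows that the right-hand side of (6·2) has expectation at most $(1-1/\chi)d^0$. Some $U$ therefore satisfies (6·1).

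Although this argument ignores all arrows between points outside $U$, its constant cannot be improved in general. Nor does the bound $g^D\ge g^A/\chi$ extend to tables which the graphical model fits badly.

**Proposition 8.** (i) *Let the graph be $k$-connected, with $k\ge1$, let every point have exactly $k$ neighbours, and let the largest stable set have $\alpha$ points. For every $\varepsilon>0$ there is a positive table in the graphical model such that*

$$g^D/g^A\le\alpha/(t-k)+\varepsilon$$

*for all numberings.*

(ii) *Let $t=2m\ge4$ and let the missing lines be $m$ disjoint pairs. For every $\varepsilon>0$ there is a binary table such that*

$$g^D/g^A\le(m+1)2^{-m}+\varepsilon$$

*for all numberings.*

For (i), apply Proposition 4 to the one-dimensional spaces spanned by the vectors in $\mathbb R^{t-k}$ given by the theorem of Lovász et al. Whatever the numbering, $e_i=0$ unless all $k$ neighbours of $i$ belong to $A_i$. The points for which they do form a stable set, so that $\sum e_i\le\alpha$.

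To see what this means for Proposition 7, take as points the words of length $r$ in $c\ge2$ letters, and join two words if they differ in exactly one place. Each point has $k=r(c-1)$ neighbours, and the graph is $k$-connected (Sabidussi, 1957). Its points can be partitioned into complete sets of size $c$, and it is coloured by the sum of the letters modulo $c$. Hence $\chi=c$ and $\alpha=t/c$, and $\alpha/(t-k)\to1/c$ as $r$ grows. The share $1/\chi$ is thus best possible for every integer $\chi\ge2$.

For (ii), let both variables of pair $j$ equal $z_j=\pm1$, where $(z_1,\ldots,z_m)$ has probabilities $2^{-m}(1+\eta z_1\cdots z_m)$. Then $a_i=\frac12\eta^2+O(\eta^4)$ if $A_i$ meets all the other pairs, and $a_i=0$ otherwise. The last $m-1$ variables are of the second kind, so that

$$g^D\le\tfrac12(m+1)\eta^2+O(\eta^4).$$

The graph has $2^m$ maximal complete sets. The products of the variables over these sets are orthonormal under the uniform distribution, and each has observed mean $\eta$. In (3·1) take $\log p$ equal, apart from a constant, to $\eta$ times the sum of these products. This gives $g^A\ge2^{m-1}\eta^2+O(\eta^3)$, and (ii) follows on letting $\eta\to0$.

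## 7. An example

We use the counts for 2411 men in Table 3 of Wermuth & Lauritzen (1983). The four binary variables are early retirement (1), bilious or liver complaints (2), professional status (3) and satisfaction with conditions at work (4). Consider $I=\{(1,2),(3,4)\}$. The graphical model is a chordless cycle of four points. In the recursive model, variables 1 and 2 are separate responses to the independent variables 3 and 4.

The marginal tables give $2na_1=31{\cdot}3$ and $2na_2=1{\cdot}1$, while $a_3=a_4=0$. The only separating set for variable 3 is $\{1,2\}$. Hence $\rho_1=a_1$, $\rho_2=a_2$, $\rho_3=a_1+a_2$ and $\rho_4=0$. Table 1 shows that the graphical model can be rejected without being fitted.

Table 1. *The two models with* $I=\{(1,2),(3,4)\}$

| Model | Reduction in deviance | Deviance | Degrees of freedom |
|---|---|---|---|
| Mutual independence | 0 | 164·4 | 11 |
| Recursive | 32·4 | 132·0 | 5 |
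| Graphical, by (4·1) | at most 64·9 | at least 99·5 | 7 |

In so small a table one could equally well fit a larger decomposable model. For a square lattice of side $r$, however, every decomposable model containing the graphical one needs a marginal table of more than $r$ variables. With a chessboard numbering, (4·1) bounds the gain from marginal tables of at most five variables, and (4·2) gives $\kappa(I)\le5$ for every $r$.

In summary, turning the lines of a graphical model into arrows always keeps a share of its gain which depends on the zero-pattern alone. This share may be exponentially small for a prescribed numbering. It is at least $1/\chi$ for a suitable numbering if the graphical model fits exactly.

Two questions remain open. First, we have not determined $\kappa(I)$ for every $I$, and (4·1) does not always give it: for the chain with lines $(1,2)$, $(1,3)$, $(2,4)$ the bound is $3a_1+a_2$, whereas $\kappa(I)=2$. Secondly, the lower bounds of §5 and of Proposition 8(i) let the numbers of levels grow, so the best constants for fixed numbers of levels may be smaller. By Proposition 8(ii), the largest constant grows exponentially in $t$ even for binary variables.

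## Appendix

### Proof of Propositions 1 and 2

It suffices to prove Proposition 2. The $\rho(k)$ are continuous in $f$ and $g^A$ is lower semicontinuous, so we may assume that $f$ comes from integer counts with total $n$. Later we multiply all counts by a large integer, which leaves $f$ unchanged. For each $k$ fix a separating collection, with index set $S_k$, which attains the minimum in the definition of $\rho(k)$.

*Rearranged data.* Write the observations as a matrix with $n$ rows and one column for each variable. Let $\mathcal X_i$ be the set of distinct rearrangements of column $i$, and put $\mathcal X_T=\prod_{i\in T}\mathcal X_i$. We write $\mu$ for the uniform probability on any of these products. A matrix $y\in\mathcal X_V$ is called *admissible* if its marginal table on every complete set equals the observed one.

Let $M(T)$ be $n!$ divided by the product of the factorials of the observed marginal counts on $T$, with $M(\emptyset)=1$. By Stirling's formula,

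$$\log M(T)=nH(T)+O(\log n). \tag{A·1}$$

Let $X$ be the data matrix with its rows in uniformly random order. It is always admissible. Given $X_{A(k)}$, the submatrix $X_{T_k}$ is uniform on a subset of $\mathcal X_{T_k}$ whose $\mu$-measure is

$$e^{-\beta_k}=\frac{M\{T_k\cup A(k)\}}{M\{A(k)\}\prod_{i\in T_k}M(i)} .$$

Thus, for every $\Gamma\subseteq\mathcal X_{T_k}$,

$$\operatorname{pr}(X_{T_k}\in\Gamma\mid X_{A(k)})\le e^{\beta_k}\mu(\Gamma). \tag{A·2}$$

Here $\beta_k\ge0$, and $\beta_k=na(k)+O(\log n)$ by (A·1).

*Random lists.* Put $\varepsilon=1/(4m)$ and define successively

$$Q_k=\prod_{h\in S_k}K_h,\qquad K_k=\lceil\varepsilon^{-2}e^{\beta_k}Q_k\rceil .$$

By induction,

$$\log K_k=n\rho(k)+O(\log n). \tag{A·3}$$

For each $k$ draw a list of $K_k$ elements from $\mathcal X_{T_k}$ according to $\mu$. All draws are independent of each other and of $X$.

Let $F_k$ be the event that some admissible matrix takes its first $k$ blocks from their lists and agrees with $X$ on all later blocks. The event $F_0$ is certain. We show that

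$$\operatorname{pr}(F_{k-1}\setminus F_k)\le2\varepsilon\qquad(k=1,\ldots,m). \tag{A·4}$$

*Replacing one block.* Write $T=T_k$ and $A=A(k)$, and let $S$ be the union of the blocks indexed by $S_k$. Delete $S\cup A$ from the graph, and let $C$ be the connected component containing $T$. By separation, $C$ contains no variable of a later block. Since blocks are complete, $C\setminus T$ is a union of earlier blocks. Every complete set which meets $C$ lies in $C\cup S\cup A$.

There are at most $Q_k$ ways of taking values $u$ for the blocks in $S$ from their lists. For each such $u$ define a set $\Gamma(u)\subseteq\mathcal X_T$ as follows. An element $x$ belongs to $\Gamma(u)$ if the blocks in $C\setminus T$ can be given values from their lists so that, with $x$ on $T$, $u$ on $S$ and $X_A$ on $A$, every complete set meeting $C$ has its observed marginal table. The family of sets $\Gamma(u)$ is determined by $X_A$ and the first $k-1$ lists.

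Call $u$ *poor* if $\mu\{\Gamma(u)\}<\varepsilon e^{-\beta_k}/Q_k$. The union of the sets $\Gamma(u)$ over all poor $u$ has measure at most $\varepsilon e^{-\beta_k}$. The lists are independent of $X$, so (A·2) shows that $X_T$ falls in this union with probability at most $\varepsilon$.

Suppose that $F_{k-1}$ occurs. Select a matrix $y$ which demonstrates this, by a fixed rule depending only on $X$ and the first $k-1$ lists. Then $X_T\in\Gamma(y_S)$. Hence, apart from an event of probability at most $\varepsilon$, the value $y_S$ is not poor. List $k$ is independent of $X$ and of the earlier lists. When $y_S$ is not poor, the conditional probability that this list misses $\Gamma(y_S)$ is therefore at most

$$\exp(-K_k\varepsilon e^{-\beta_k}/Q_k)\le e^{-1/\varepsilon}\le\varepsilon .$$

If list $k$ contains some $x\in\Gamma(y_S)$, replace $y$ on $C$ by $x$ and the accompanying list values. Complete sets which meet $C$ have their observed marginal tables by the definition of $\Gamma(y_S)$. All other complete sets are unaffected. The new matrix is admissible and shows that $F_k$ occurs. This proves (A·4).

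*Counting.* By (A·4), $\operatorname{pr}(F_m)\ge\frac12$. There are $\prod K_k$ ways of choosing one position in each list, and each choice gives a matrix with distribution $\mu$. If $D$ is the number of admissible matrices, it follows that

$$\tfrac12\le D\prod_kK_k\Big/\prod_iM(i). \tag{A·5}$$

Let $p$ be any member of the graphical model. Under independent sampling of rows from $p$, the probability of a matrix depends only on its marginal tables for the complete sets. All admissible matrices thus have the same probability $\exp(n\sum f\log p)$, and so

$$D\le\exp\Big(-n\sum f\log p\Big).$$

Inserting this in (A·5), and using (A·1) and (A·3), gives

$$\sum_iH(i)+\sum f\log p\le\sum_k\rho(k)+O(n^{-1}\log n).$$

Let $n\to\infty$ with $f$ fixed, and then take the supremum over $p$. By (3·1), this proves Proposition 2.

### Proof of Proposition 4

For $\tau>0$ consider the normal distribution of vectors $x_i\in W_i$ whose density is proportional to

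$$\exp\Big(-\tfrac12\sum_i\|x_i\|^2-\tfrac12\tau\Big\|\sum_ix_i\Big\|^2\Big). \tag{A·6}$$

The inner product of $x_i$ and $x_j$ vanishes for $(i,j)\in I$. Hence (A·6) is a product of functions of single variables and of adjacent pairs.

Choose an orthonormal basis in each $W_i$. The concentration matrix is then the identity plus $\tau G$, where $G$ is the Gram matrix of all the basis vectors. The principal submatrix of $G$ for the variables in a set $Z$ has rank $\dim W_Z$. The corresponding principal minor of the concentration matrix therefore has logarithm $\dim W_Z\log\tau+O(1)$ as $\tau\to\infty$.

The determinant of the covariance matrix of the variables in $T$ equals the minor for $V\setminus T$ divided by the full determinant. Their differential entropy is consequently

$$\tfrac12(\dim W_{V\setminus T}-N)\log\tau+O(1).$$

For a single variable this is $O(1)$, because the other subspaces span $W_V$. For this normal distribution we thus have

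$$d^0=\tfrac12N\log\tau+O(1),\qquad
J(i;A)=\tfrac12\{\dim W_{V\setminus A}-\dim W_{V\setminus(A\cup\{i\})}\}\log\tau+O(1). \tag{A·7}$$

Now fix $\tau$. Take as levels of variable $i$ the points of a grid of mesh $\eta$ in a cube of side $R$ centred at the origin of $W_i$; a zero space gives a constant variable. Let the table be proportional to (A·6). It is positive and lies in the graphical model, so that $g^A=d^0$.

As $\eta\to0$, convergence of Riemann sums shows that

$$H(T)+\sum_{i\in T}\dim W_i\,\log\eta$$

tends to the differential entropy of the margin on $T$ of the density truncated to the cubes. As $R\to\infty$, this tends to the entropy of the normal margin. The second limit follows by dominated convergence: the truncated marginal densities are bounded by a constant multiple of the normal one, and $|v\log v|$ is at most a constant times $v^{1/2}$ on bounded intervals.

The terms in $\log\eta$ cancel in $d^0$ and in each $J(i;A)$. For every $\tau$ we can therefore choose $R$ and $\eta$ so that all these quantities differ from their values for the normal distribution by at most one. Then (A·7) holds for the resulting tables, and letting $\tau\to\infty$ completes the proof.
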